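# When Does Aggregating Exponential Gradient Experts Boost Growth? Two Assets versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract** The WAEG strategy of Yang et al. (2020) combines Exponential Gradient experts with different learning rates, and it is guaranteed to keep pace with the best of them. We ask whether it can outgrow all of them when the price relatives are independent and identically distributed. For price moves of at most 25% per period and learning rates of at most 15, we prove that this is possible if and only if there are at least three assets. With two assets, the smallest learning rate is always best and WAEG has the same growth rate. With three assets, any expert can be the best, and WAEG can beat every expert by an exponential factor. With $4k$ assets, the growth rates of $k$ experts can follow any prescribed pattern, and WAEG can reduce the best expert's shortfall from the optimal growth rate by a factor arbitrarily close to $k$.

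**Keywords** Online portfolio selection · Exponential gradient · Weak aggregating algorithm · Constant learning rate

## 1 Introduction

In online portfolio selection, an investor reallocates wealth in every period using only past prices. Cover (1991) showed that such an investor can match the growth rate of the best constant rebalanced portfolio. Helmbold et al. (1998) gave an inexpensive alternative, the *Exponential Gradient* strategy EG($\eta$), which depends on a learning rate $\eta$. To avoid choosing this rate, Yang et al. (2020) ran twenty copies with $\eta=0.01,0.02,\dots,0.2$ and combined them by the *Weak Aggregating Algorithm* (WAA). They named the result WAEG and described it as boosting EG.

Their guarantee says that WAEG is not much worse than its best expert. It leaves open whether aggregation can add growth that no expert has. The experts follow one rule, start from one portfolio and see the same prices, so the faster ones might be only noisier copies of the slowest. Indeed, Yang et al. observed that adding faster experts usually lowers the final wealth. We study the question in independent and identically distributed (i.i.d.) markets, where a fast expert has no changing trend to track.

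The answer depends on the number of assets. For any $k\ge2$ learning rates in $(0,15]$ and price moves of at most 25%, we prove the following.

1. With two assets, the growth rate of EG($\eta$) is nonincreasing in $\eta$, and it is strictly decreasing if the optimal portfolio is unique and holds both assets. WAEG has the growth rate of its slowest expert (Theorem 1).
2. With three or more assets, any expert can be the unique best one, and WAEG can beat all its experts exponentially (Theorem 2).
3. With $4k$ assets, the experts' growth rates can form any vector, up to a shift and a positive scale. WAEG can divide the best expert's shortfall by almost $k$ (Theorem 3).

The markets in the last two results can have arbitrarily small price moves.

Section 2 fixes the model, and Section 3 discusses benchmarks and earlier work. Section 4 treats two assets, and Section 5 treats three or more. Section 6 concludes.

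## 2 Problem Setting

A *market of amplitude* $\delta$ is an i.i.d. sequence of price relative vectors $\mathbf x_t\in[1-\delta,1+\delta]^m$. Throughout,
$$\delta\le 1/4,\qquad 0<\eta_1<\dots<\eta_k\le 15,\qquad k\ge2 .$$
Multiplying $\mathbf x_t$ by a positive scalar changes none of the portfolios below. The model therefore covers i.i.d. prices whose worst relative in each period is at least $3/5$ of the best.

EG($\eta$) starts from the uniform portfolio and updates by
$$b_{t+1,i}(\eta)\propto b_{t,i}(\eta)\exp\left(\frac{\eta\,x_{t,i}}{\mathbf b_t(\eta)\cdot\mathbf x_t}\right).$$
Its wealth is $S_n(\eta)=\prod_{t\le n}\mathbf b_t(\eta)\cdot\mathbf x_t$, and $G_n(\eta)=\ln S_n(\eta)$. WAEG holds
$$\mathbf b_t=\sum_{j=1}^k p_{t,j}\,\mathbf b_t(\eta_j),\qquad p_{t,j}=\frac{\exp(G_{t-1}(\eta_j)/\sqrt t)}{\sum_i\exp(G_{t-1}(\eta_i)/\sqrt t)} .$$
Its wealth is $S_n$, and $G_n=\ln S_n$.

For a bounded sequence $X_t$, we write $\langle X\rangle$ for the limit of $n^{-1}\sum_{t\le n}X_t$ along a subsequence on which the finitely many averages under discussion converge. Statements about $\langle X\rangle$ hold almost surely (a.s.) for all such subsequences at once. We use two standard facts.

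**(F1)** Replacing a bounded adapted $X_t$ by its conditional mean given the past does not change $\langle X\rangle$. This is the strong law for martingales.

**(F2)** If $u_t$ has bounded increments whose conditional mean never points away from $0$ when $|u_t|\ge1$, then $u_n=o(n)$ a.s. Indeed, after its last visit to a large fixed interval, the sequence keeps one sign. Hence $|u_n|\le O(1)+2\max_{t\le n}|M_t|$, where $M_t$ is its martingale part.

## 3 Related Works

### 3.1 Benchmarks

Let $W(\mathbf b)=\mathbb E\ln(\mathbf b\cdot\mathbf x)$, and let $W^*$ be its maximum over portfolios. By (F1), no strategy grows at a rate above $W^*$. We write $r(\eta)$ for the a.s. limit of $G_n(\eta)/n$ when it exists, and call $W^*-r(\eta)$ the *shortfall*.

An investor who divides the initial wealth among the experts and never rebalances between them ends between $k^{-1}\max_jS_n(\eta_j)$ and $\max_jS_n(\eta_j)$. Matching the best expert is thus easy, and we reserve the word boosting for more.

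**Definition 1** WAEG *boosts* in a market if, for every $\varepsilon>0$, there is $c>0$ such that
$$\mathbb P\Big(S_n\ge e^{cn}\max_jS_n(\eta_j)\Big)\ge1-\varepsilon\quad\text{for all large }n.$$

### 3.2 Existing Works

Helmbold et al. (1998) bounded the regret of a smoothed EG by order $n^{3/4}$, and Tsai et al. (2023) improved the exponent to $2/3$. Das and Banerjee (2011) competed with fixed mixtures of portfolio algorithms. Koolen et al. (2014) learned the learning rate of exponential weights. These are upper bounds on regret, and they do not rank the actual growth rates of EG experts.

In an i.i.d. market, EG is a stochastic gradient method with a constant step. Pflug (1986) described the stationary laws of such methods as the step tends to zero. Under strong convexity, Dieuleveut et al. (2020) expanded stationary expectations in the step size, and they extrapolated two runs to reduce bias. Yu et al. (2020) bounded the stationary excess risk by a multiple of the step under weaker assumptions. Shirokoff and Zaleski (2024) used monotone updates to prove convergence of the associated Markov chains.

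These are the closest results to ours. An expansion orders the step sizes only asymptotically, as they tend to zero on a fixed problem. For EG, Theorem 1 gives an exact order on an explicit range, and Theorems 2 and 3 show that no market-independent range exists with more assets. We know of no earlier result of either kind.

Our proofs borrow three further ideas. Rebalancing among holdings with equal growth rates produces extra growth (Fernholz and Shay 1982; Dempster et al. 2003). Gradient noise causes a slow drift along flat directions (Blanc et al. 2020; Li et al. 2022). Stationarity yields identities between moments (Yaida 2019). We use such a drift to sort the experts into different sets of assets according to their learning rates.

### 3.3 Weak Aggregating Algorithm

The following is the usual guarantee for the WAA (Kalnishkan and Vyugin 2008), with the gap in Jensen's inequality retained.

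**Lemma 1** *Let $R_{t,j}=\mathbf b_t(\eta_j)\cdot\mathbf x_t$. Then*
$$G_n\ge\max_jG_n(\eta_j)-(1+\ln k)\sqrt n+\frac14\sum_{t\le n}\sum_{i<j}p_{t,i}p_{t,j}(R_{t,i}-R_{t,j})^2 .$$

*Proof* The function $F_t(\gamma)=\gamma^{-1}\ln\big(k^{-1}\sum_je^{\gamma G_t(\eta_j)}\big)$ is nondecreasing in $\gamma>0$. With $\gamma_t=t^{-1/2}$, Hoeffding's lemma gives
$$F_t(\gamma_t)-F_{t-1}(\gamma_t)\le\sum_jp_{t,j}\ln R_{t,j}+\gamma_t/8 .$$
Summing shows that $\sum_{t,j}p_{t,j}\ln R_{t,j}\ge\max_jG_n(\eta_j)-(1+\ln k)\sqrt n$. Since $(\ln)''\le-1/2$ on $[3/4,5/4]$, the number $\ln\sum_jp_{t,j}R_{t,j}$ exceeds $\sum_jp_{t,j}\ln R_{t,j}$ by at least a quarter of the variance of $R_{t,j}$ under $p_t$. □

## 4 Markets with Two Assets

### 4.1 Formulation

Write the weight of the first asset as $b=\sigma(z)=1/(1+e^{-z})$. The EG update becomes
$$z\mapsto T_\eta(z)=z+\eta f(\sigma(z),\mathbf x),\qquad f(b,\mathbf x)=\frac{x_1-x_2}{bx_1+(1-b)x_2}.$$
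We have $|f|\le3\delta$, $\partial_bf=-f^2$ and
$$b(1-b)f^2\le\frac{(x_1-x_2)^2}{4x_1x_2}\le\frac1{15}.$$
Hence $T_\eta$ is nondecreasing for $\eta\le15$, and
$$|T_\eta(z)-T_\eta(\tilde z)|=|z-\tilde z|-\eta\,|f(\sigma(z),\mathbf x)-f(\sigma(\tilde z),\mathbf x)|. \tag{1}$$

Put $U(b)=-W'(b)=-\mathbb Ef$. Then $U'=\mathbb Ef^2$, and $\max U'\le(5/3)^2\min U'$. Call the market *regular* if $W$ has a unique maximizer $b^*$ and $0<b^*<1$. In that case $U'>0$ and $U(b^*)=0$, so $\max|U|\le3\min U'$.

**Lemma 2** *In a regular two-asset market, the following hold for learning rates in $(0,15]$.*

*(a) The joint chain of the variables $z_t$ of finitely many experts has a stationary law with integrable coordinates.*

*(b) The rate $r(\eta)$ exists, equals the stationary mean of $W(b)$, and is continuous in the law of $\mathbf x$. Moreover,*
$$\limsup_n\ n^{-1}\,\mathbb E\big(G_n(\eta)-nr(\eta)\big)^2\le(21\delta)^2 .$$

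*(c) Let $\tilde z_t$ be determined by a past of which $\mathbf x_t$ is independent. Suppose that $\tilde z_{t+1}=\tilde z_t+\eta f(\sigma(\tilde z_t),\mathbf x_t)+e_t$, where $\sum|e_t|<\infty$ a.s. Then $\sum|\sigma(\tilde z_t)-b_t(\eta)|<\infty$ a.s.*

*Proof* (a) Since $U(0)<0<U(1)$, we have $zU(\sigma(z))\ge c|z|-C$ for some $c,C>0$. Therefore
$$\mathbb Ez_{t+1}^2\le\mathbb Ez_t^2-2\eta c\,\mathbb E|z_t|+2\eta C+\eta^2 .$$
So the time averages of $\mathbb E|z_t|$ are bounded, and the time-averaged laws of the joint chain are tight. The update is continuous, so every limit point is stationary. It is integrable by Fatou's lemma.

(b) Take two runs with the same rate and prices but different starting points. Taking expectations in (1) and summing gives
$$\sum_t\mathbb E|W(b_t)-W(\tilde b_t)|\le3\sum_t\mathbb E|U(b_t)-U(\tilde b_t)|\le\frac3\eta\,\mathbb E|z_1-\tilde z_1|. \tag{2}$$
Let the second run be stationary, and let $r$ be its mean of $W$. Then $\mathbb EG_n(\eta)=nr+O(1)$. The error is locally uniform in the law of $\mathbf x$, because $c$ and $C$ can be chosen locally uniformly. Each $\mathbb EG_n(\eta)$ is weakly continuous in that law, and hence so is $r$.

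Changing $\mathbf x_s$ alters the $s$-th logarithmic return by at most $3\delta$ and alters $z_{s+1}$ by at most $6\eta\delta$. By (2), it alters the expected sum of the later returns by at most $18\delta$. The Doob martingale of $G_n(\eta)$ thus has increments of size at most $21\delta$. This gives the second moment bound. Azuma's inequality and the Borel–Cantelli lemma give $G_n(\eta)/n\to r$ a.s.

(c) Summing (1) along the path shows that $\sum|f(\sigma(\tilde z_t),\mathbf x_t)-f(b_t(\eta),\mathbf x_t)|<\infty$. The terms are bounded and nonnegative. By the conditional Borel–Cantelli lemma, their conditional means $|U(\sigma(\tilde z_t))-U(b_t(\eta))|$ are also summable a.s. Now use $\min U'>0$. □

### 4.2 Competitive Analysis

**Theorem 1** *In every two-asset market, the experts' growth rates exist and*
$$G_n/n\to r(\eta_1)=\max_jr(\eta_j)\quad\text{a.s.}$$
*In particular, WAEG does not boost. If the market is regular, then $r$ is strictly decreasing on $(0,15]$, and $S_n/S_n(\eta_1)$ converges a.s. to a finite positive limit.*

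*Proof* Steps 1–3 treat a regular market.

*Step 1: comparing two experts.* Fix $0<\eta<\tilde\eta\le15$. Let $(z,\tilde z)$ have the stationary joint law of Lemma 2(a), with weights $(b,\tilde b)$. Extrapolate the two states linearly to learning rate zero:
$$w=z-\kappa(\tilde z-z),\qquad\kappa=\eta/(\tilde\eta-\eta).$$
Let $w'$ be the value of $w$ one period later. Direct substitution gives
$$w'-w=\kappa\tilde\eta\,\big(f(b,\mathbf x)-f(\tilde b,\mathbf x)\big),\qquad z-w'=\kappa\big(T_{\tilde\eta}(\tilde z)-T_{\tilde\eta}(z)\big).$$
Each right-hand side is zero or has the sign of $\tilde z-z$. Hence $w'$ lies between $w$ and $z$, whatever the prices are.

Let $g$ be bounded and nondecreasing, with antiderivative $F$. It follows that $F(w')-F(w)\le g(z)(w'-w)$. The left side has mean zero by stationarity and integrability. Therefore
$$\mathbb E\big[g(z)\big(U(\tilde b)-U(b)\big)\big]\ge0. \tag{3}$$

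*Step 2: the shortfall is convex in $U$.* Define $H$ by $H(U(b))=W^*-W(b)$, so that $H'(U(b))=U(b)/U'(b)$. To prove that $H$ is strictly convex, it suffices to show that $UU''<(U')^2$.

Fix $b$, write $f=f(b,\mathbf x)$, and put $\rho=1-(b-b^*)f$. This is the ratio of the returns of $b^*$ and $b$, so $\rho\in[3/5,5/3]$ and $f(b^*,\mathbf x)=f/\rho$. From $\mathbb E[f/\rho]=0$ we get $U(b)=(b-b^*)\mathbb E[f^2/\rho]$. Also $U''=-2\mathbb Ef^3$. Let $Q$ be the probability measure with density proportional to $f^2$. Then
$$\frac{UU''}{(U')^2}=2\,\mathbb E_Q[1/\rho]\,\big(\mathbb E_Q\rho-1\big).$$
This is nonpositive if $\mathbb E_Q\rho\le1$. Otherwise, the inequality $1/\rho\le34/15-\rho$ bounds it by
$$2\Big(\frac{34}{15}-\mathbb E_Q\rho\Big)\big(\mathbb E_Q\rho-1\big)\le\frac12\Big(\frac{19}{15}\Big)^2<1 .$$

*Step 3: the order of the experts.* Apply (3) with $g(z)=H'(U(\sigma(z)))$ to obtain
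$$r(\eta)-r(\tilde\eta)=\mathbb E\big[H(U(\tilde b))-H(U(b))\big]\ge\mathbb E\big[g(z)(U(\tilde b)-U(b))\big]\ge0 .$$
If $r(\eta)=r(\tilde\eta)$, strict convexity forces $z=\tilde z$ a.s. By stationarity the same holds one period later, so $(\tilde\eta-\eta)f=0$ a.s. This contradicts regularity.

Thus $r$ is strictly decreasing. For some $c>0$ and all $j\ge2$, we then have $p_{t,j}\le e^{-c\sqrt t}$ eventually. Hence $\sum\|\mathbf b_t-\mathbf b_t(\eta_1)\|<\infty$, and $G_n-G_n(\eta_1)$ converges.

*Step 4: the remaining markets.* The case $x_1=x_2$ a.s. is trivial. Otherwise, by symmetry, assume that $b=1$ is optimal, so that $U\le0$. For $K\ge1$, the nonnegative function $K\ln(1+e^{-z/K})$ has derivative $-\sigma(-z/K)$ and second derivative at most $1/(4K)$. Averaging its increments along EG($\eta$) and using (F1) gives
$$\big\langle\sigma(-z/K)\,|U(b)|\big\rangle\le\eta/(8K).$$
By concavity, $W^*-W(b)\le(1-b)|U(b)|\le2\sigma(-z/K)|U(b)|$. Letting $K\to\infty$ shows that every expert has growth rate $W^*$. By Lemma 1, so does WAEG. □

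In a regular market, $r(\eta_1)<r(\eta_1/2)\le W^*$, so WAEG with a fixed grid is not universal. The universality theorem of Yang et al. (2020) concerns a staged variant, and it relies on learning rates that shrink with the horizon.

## 5 Markets with Three or More Assets

### 5.1 Formulation

The fluctuations of an expert's portfolio depend on its learning rate. We add a small payoff to an asset so that these fluctuations decide whether the expert accumulates the asset or discards it.

Let $\zeta_t$ be uniform on $[-1,1]$ and independent of the past. Let $h>0$ be small, and write $\beta=2/\eta$ and $\beta_j=2/\eta_j$. Constants in $O(\cdot)$ are deterministic and do not depend on $h$ or $t$.

Fix distinct *exposures* $s_i\in[0,1]$ and a number $\mu\in(\min s_i,\max s_i)$ different from every $s_i$. For a positive probability vector $\pi$, let $y(\pi)$ and $V(\pi)$ be the mean and variance of $s$ under $\pi$. Define the tilted vector $\pi^v$ by $\pi^v_i\propto\pi_ie^{vs_i}$. Then $\frac{d}{dv}y(\pi^v)=V(\pi^v)>0$. Let $u(\pi)$ be the unique number with $y(\pi^{-u(\pi)})=\mu$.

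**Lemma 3** *Let $\pi_t$ be an adapted sequence of positive probability vectors, and put $y_t=y(\pi_t)$. Suppose that every $\ln(\pi_{t,i}/\pi_{t,i'})$ has increment*
$$(s_i-s_{i'})\Delta_t+O(h^3),\qquad\Delta_t=\frac{\eta h\zeta_t}{1+h\zeta_t(y_t-\mu)} .$$
*If $h$ is small, then $u(\pi_n)=o(n)$ a.s., and for every $\varphi\in C^2[0,1]$,*
$$\langle\varphi'(y)V\rangle=\beta\,\langle(y-\mu)\varphi(y)\rangle+O(h). \tag{4}$$
*The estimates are uniform over compact sets of admissible exposures and bounded sets in $C^2$.*

*Proof* Define $\Phi(\pi)=\int_{-u(\pi)}^0\varphi(y(\pi^v))\,dv$. Under an exact tilt by $\Delta$,
$$u(\pi^\Delta)=u(\pi)+\Delta,\qquad\Phi(\pi^\Delta)-\Phi(\pi)=\varphi(y)\Delta+\tfrac12\varphi'(y)V\Delta^2+O(|\Delta|^3).$$

Next suppose that the log-ratios of $\tilde\pi$ and $\pi$ differ by at most $e\min_{i\ne i'}|s_i-s_{i'}|$. Then $\tilde\pi$ lies between $\pi^{-e}$ and $\pi^{e}$ in the likelihood ratio order, so
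$$y(\pi^{v-e})\le y(\tilde\pi^v)\le y(\pi^{v+e})\quad\text{for all }v.$$
It follows that $|u(\tilde\pi)-u(\pi)|\le e$ and $\int_{\mathbb R}|y(\tilde\pi^v)-y(\pi^v)|\,dv\le2e$. Hence $|\Phi(\tilde\pi)-\Phi(\pi)|=O(e)$. The error term in the update therefore changes $u$ and $\Phi$ by only $O(h^3)$.

Given the past,
$$\mathbb E\Delta_t=-\eta h^2(y_t-\mu)/3+O(h^3),\qquad\mathbb E\Delta_t^2=\eta^2h^2/3+O(h^3).$$
The numbers $u$ and $y-\mu$ have the same sign. Moreover, $|y-\mu|$ is bounded away from zero when $|u|\ge1$, because the compact set of probability vectors with mean $\mu$ contains no point mass. For small $h$, (F2) gives $u(\pi_n)=o(n)$, and hence $\Phi(\pi_n)=o(n)$. The increment of $\Phi$ has conditional mean
$$\frac{\eta^2h^2}{6}\big[\varphi'(y)V-\beta(y-\mu)\varphi(y)\big]+O(h^3).$$
Now (F1) gives (4). □

As a first application, take two assets with $x_i=1+h\zeta(s_i-\mu)+O(h^3)$ and $s_1>\mu>s_2$. For small $h$ this market is regular, because $W'=-(s_1-s_2)h^2(y-\mu)/3+O(h^3)$ changes sign. Here $V=(s_1-y)(y-s_2)$. Using (4) with $\varphi=1$ and $\varphi=y-\mu$ gives
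$$(\beta+1)\langle(y-\mu)^2\rangle=(s_1-\mu)(\mu-s_2)+O(h).$$
Since $W=-h^2(y-\mu)^2/6+O(h^3)$, we obtain
$$r(\eta)=-\frac{h^2}{6}\,\frac{(s_1-\mu)(\mu-s_2)}{\beta+1}+O(h^3). \tag{5}$$

The next lemma supplies the small payoffs.

**Lemma 4** *For every polynomial $\psi$ of degree at most $N$, there is a polynomial $q$, depending on $h$, such that $\max_{[-1,1]}|q|=O(h^{N+3})$ and*
$$\mathbb E\big[q(\zeta)/R\big]=h^{2N+3}\big(\psi(y)+O(h)\big)$$
*whenever $y\in[0,1]$ and $R=1+h\zeta(y-\mu)+O(h^{N+3})$.*

*Proof* Write $\psi(y)=\sum_{\ell\le N}c_\ell(y-\mu)^\ell$. Choose polynomials $L_0,\dots,L_N$ with $\mathbb E[L_\ell(\zeta)\zeta^{\ell'}]=\mathbf 1\{\ell=\ell'\}$ for $\ell,\ell'\le N$. Set
$$q=\sum_{\ell\le N}(-1)^\ell c_\ell\, h^{2N+3-\ell}L_\ell .$$
The claim follows from $1/R=\sum_{\ell\le N}(-h\zeta(y-\mu))^\ell+O(h^{N+1})$. □

### 5.2 Competitive Analysis

**Theorem 2** *Let $m\ge3$ and $0<\delta\le1/4$.*

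*(a) For every $J\le k$, there is an $m$-asset market of amplitude $\delta$ in which $r(\eta_J)>r(\eta_j)$ for all $j\ne J$.*

*(b) There is an $m$-asset market of amplitude $\delta$ in which WAEG boosts.*

*Proof* Duplicating an asset amounts to changing the initial portfolio, and our arguments apply to any positive initial portfolio. So it suffices to treat $m=3$, and the case $J=1$ follows from Theorem 1. Fix $J\ge2$.

*Step 1: the market.* Put
$$\mu=\frac12\Big(1-\frac{\beta_J}{\beta_{J-1}}\Big),\qquad a_0=\mu\,\frac{\beta_1-\beta_J}{\beta_1+1},$$
and choose $0<a_-<a_0<a_+<\mu$. Define
$$A_N=\prod_{\ell=0}^{N-1}\frac{\ell+\beta_{J-1}\mu}{\ell+\beta_{J-1}},\qquad B_N=(\mu-a_+)^3\prod_{\ell=3}^{N-1}\frac{\ell}{\ell+\beta_J}.$$
These have orders $N^{-\beta_{J-1}(1-\mu)}$ and $N^{-\beta_J}$. Since $\beta_{J-1}(1-\mu)>\beta_J$, we can fix $N\ge4$ with $A_N<B_N$.

Let $q$ be given by Lemma 4 for $\psi(y)=y^N-(A_N+B_N)/2$. For $a\in[a_-,a_+]$, consider
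$$x_1=1+h\zeta(1-\mu),\qquad x_2=1+h\zeta(a-\mu)+q(\zeta),\qquad x_3=1-h\zeta\mu .$$
For small $h$, this market has amplitude $\delta$. Every expert satisfies the hypothesis of Lemma 3 with $s=(1,a,0)$. All estimates below are uniform in $a$, so one small $h$ serves the whole interval.

*Step 2: a moment that separates the experts.* We have $s_i(1-s_i)\ge0$ and $(1-s_i)(s_i-a)\le0$ for each $i$. Averaging gives
$$(1-y)(y-a)\le V\le y(1-y).$$
The upper bound and (4) with $\varphi=y^\ell$ give
$$\langle y^{\ell+1}\rangle\le\frac{\ell+\beta\mu}{\ell+\beta}\langle y^\ell\rangle+O(h),\qquad \ell\ge0 .$$
For a lower bound, put $\hat y=(y-a)_+/(1-a)\le y$ and take $\varphi=\hat y^\ell$ with $\ell\ge3$. Then
$$\varphi'V\ge\ell(1-a)\hat y^\ell(1-\hat y),\qquad(y-\mu)\varphi\le(1-a)\hat y^{\ell+1}.$$
So (4) gives
$$\langle\hat y^{\ell+1}\rangle\ge\frac{\ell}{\ell+\beta}\langle\hat y^\ell\rangle-O(h).$$
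Also $\langle y\rangle=\mu+O(h)$, so $\langle\hat y^3\rangle\ge(\mu-a_+)^3-O(h)$ by Jensen's inequality. The fractions in both recursions are nonincreasing in $\beta$. Therefore
$$\langle y^N\rangle\le A_N+O(h)\ \text{ for experts }j<J,\qquad\langle y^N\rangle\ge B_N-O(h)\ \text{ for experts }j\ge J. \tag{6}$$

*Step 3: each expert discards one asset.* For one expert, let
$$\theta_t=\ln b_{t,2}-a\ln b_{t,1}-(1-a)\ln b_{t,3}.$$
Since $x_2-ax_1-(1-a)x_3=q(\zeta)$, its increment is $\eta q(\zeta_t)/(\mathbf b_t(\eta)\cdot\mathbf x_t)$. By Lemma 4 and (F1), the average increment is $\eta h^{2N+3}(\langle\psi(y)\rangle+O(h))$. For small $h$, (6) now gives $\limsup\theta_n/n<0$ if $j<J$, and $\liminf\theta_n/n>0$ if $j\ge J$.

In the first case, $b_{n,2}\le e^{\theta_n}$ decays exponentially. For the second case, note that a portfolio with mean exposure $\mu$ has first weight at least $\mu-a$. Lemma 3 therefore gives
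$$b_{n,1}\ge(\mu-a)e^{-|u(\mathbf b_n(\eta))|}=e^{-o(n)}.$$
Since $b_{n,1}^ab_{n,3}^{1-a}\le e^{-\theta_n}$, the weight $b_{n,3}$ decays exponentially.

In both cases, the log-ratio of the two remaining weights follows the two-asset update with summable errors. Lemma 2(c) shows that $G_n(\eta_j)$ differs by an a.s. convergent sequence from the logarithmic wealth of EG($\eta_j$) on a regular pair. The pair is $\{1,3\}$ for $j<J$ and $\{1,2\}$ for $j\ge J$.

*Step 4: choosing the best expert.* By Theorem 1, expert $1$ is the unique best among $j<J$, and expert $J$ is the unique best among $j\ge J$. By (5),
$$r(\eta_J)-r(\eta_1)=\frac{h^2(1-\mu)}{6}\Big[\frac{\mu}{\beta_1+1}-\frac{\mu-a}{\beta_J+1}\Big]+O(h^3).$$
The bracket increases in $a$ and vanishes at $a_0$. For small $h$, the difference is positive at $a_+$, which proves (a). It is negative at $a_-$, and it is continuous in $a$ by Lemma 2(b). For (b), choose $a$ at which it is exactly zero.

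*Step 5: boosting.* Experts $1$ and $J$ now share the largest growth rate. By Step 3 and Lemma 2(b), the variables $(G_t(\eta_j)-tr(\eta_j))/\sqrt t$ are tight. Hence $p_{t,1}p_{t,J}$ is bounded away from zero in probability, uniformly in $t$.

The two experts give different advice. By (6),
$$\big\langle|y(\mathbf b(\eta_J))-y(\mathbf b(\eta_1))|\big\rangle\ge(B_N-A_N)/N-O(h).$$
Let $D_t=(R_{t,1}-R_{t,J})^2\le1$. Its conditional mean is $h^2/3$ times the squared difference of the two exposures, plus $O(h^4)$. For small $h$, it follows that $\langle D\rangle\ge d$ for a constant $d>0$.

Given $\varepsilon>0$, choose $c_0>0$ such that $\mathbb P(p_{t,1}p_{t,J}<c_0)\le\varepsilon d/4$ for all $t$. By Markov's inequality, with probability at least $1-\varepsilon/2$ this event occurs in at most $nd/2$ of the first $n$ periods. For large $n$, we also have $\sum_{t\le n}D_t\ge3nd/4$ with probability at least $1-\varepsilon/2$. When both hold, Lemma 1 gives
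$$G_n-\max_jG_n(\eta_j)\ge c_0dn/16-(1+\ln k)\sqrt n .$$
This proves (b). □

### 5.3 Sensitivity Analysis

We next ask how the growth rate can vary across the grid, and how much the number of experts can matter.

**Theorem 3** *Let $d_1,\dots,d_k>0$, $\varepsilon>0$ and $0<\delta\le1/4$. There are a market of amplitude $\delta$ with $4k$ assets and a constant $c>0$ such that*
$$r(\eta_j)=-c\,d_j\quad(j=1,\dots,k),\qquad|W^*|\le\varepsilon c .$$
*If all $d_j=1$, the market can be chosen so that also*
$$\liminf_n\ \mathbb EG_n/n\ge-\Big(\frac1k+\varepsilon\Big)c .$$

In the latter market, every expert has shortfall at least $(1-\varepsilon)c$, while the expected long-run shortfall of WAEG is at most $(1/k+2\varepsilon)c$. The negative signs are a normalization, since a common factor in the prices shifts all growth rates equally.

*Proof* *Step 1: the market.* Let $Y_j$ have the Beta$(\beta_j/2,\beta_j/2)$ law. The densities are multiples of distinct powers of $y(1-y)$, so they are linearly independent. Polynomials are dense in $C[0,1]$, so the functionals $\psi\mapsto\mathbb E\psi(Y_j)$ are independent on polynomials. Choose polynomials $\psi_i$ with
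$$\mathbb E\psi_i(Y_j)=\mathbf 1\{i=j\}.$$
Let $q_i$ be given by Lemma 4, with $\mu=1/2$ and a common degree bound $N$.

Index the assets by $(i,\alpha,\alpha')$, where $i\le k$ is the *group* and $\alpha,\alpha'\in\{\pm1/2\}$. Each period has a type $\tau\in\{0,\dots,k\}$, drawn independently of $\zeta$ with probability $\lambda_\tau>0$. We take $\lambda_0=h$ and choose the other probabilities in Step 3. The constants below do not depend on them. Set
$$x_{(i,\alpha,\alpha')}=\begin{cases}1+h\zeta\alpha+q_i(\zeta),&\tau=0,\\ 1+h\zeta\alpha',&\tau=i,\\ 1,&\text{otherwise.}\end{cases}$$

An expert's weights keep the form
$$b_{(i,\alpha,\alpha')}\propto\exp(\theta_i+\alpha z_0+\alpha'z_i),$$
so group $i$ has total weight $\omega_i\propto e^{\theta_i}\cosh(z_i/2)$. Put $y_\tau=\sigma(z_\tau)$. The expert's return is
$$R=\begin{cases}1+h\zeta(y_0-\tfrac12)+\sum_i\omega_iq_i(\zeta),&\tau=0,\\ 1+h\zeta\,\omega_\tau(y_\tau-\tfrac12),&\tau\ge1.\end{cases}$$
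A period of type $\tau$ adds $\eta h\zeta/R$ to $z_\tau$. A period of type $0$ also adds $\eta q_i(\zeta)/R$ to every $\theta_i$. Nothing else changes.

*Step 2: expert $j$ selects group $j$.* For $i\ge1$, the drift of $z_i$ points towards zero, because $\mathbb E[\zeta/(1+h\zeta v)]$ has the sign of $-v$. By (F2), $z_i=o(n)$.

Along the periods of type $0$, Lemma 3 applies to $(y_0,1-y_0)$ with $s=(1,0)$ and $V=y_0(1-y_0)$. For expert $j$, it gives
$$\langle y_0^{\ell+1}\rangle=\frac{\ell+\beta_j/2}{\ell+\beta_j}\langle y_0^\ell\rangle+O(h).$$
This is the moment recursion of $Y_j$, so $\langle\psi_i(y_0)\rangle=\mathbf 1\{i=j\}+O(h)$. For small $h$, Lemma 4 and (F1) show that $\theta_j-\theta_i$ grows at least linearly for each $i\ne j$. Hence $1-\omega_j$ decays exponentially a.s.

*Step 3: the growth rates.* Let $r_j^0$ and $r_j^1$ be the growth rates of EG($\eta_j$) in the two-asset markets
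$$\big(1\pm h\zeta/2+q_j(\zeta)\big)\qquad\text{and}\qquad\big(1\pm h\zeta/2\big).$$
By (5), both are $-\gamma_jh^2+O(h^3)$, where $\gamma_j=1/(24(\beta_j+1))$.

Let the first pair move only in periods of type $0$, and the second only in periods of type $j$. In other periods their price relatives are $(1,1)$. These are regular markets, in which EG($\eta_j$) has growth rates $hr_j^0$ and $\lambda_jr_j^1$. By Step 2, the variables $z_0$ and $z_j$ of expert $j$ follow the corresponding updates with summable errors. By Lemma 2(c), $G_n(\eta_j)$ is the sum of the two logarithmic wealths and an a.s. convergent sequence. Thus
$$r(\eta_j)=hr_j^0+\lambda_jr_j^1 .$$
Choose $\lambda_j=(cd_j+hr_j^0)/|r_j^1|$, with $c$ determined by $\sum_{j\ge1}\lambda_j=1-h$. Then
$$c=h^2\Big(\sum_jd_j/\gamma_j\Big)^{-1}+O(h^3).$$
All $\lambda_j$ are positive for small $h$, and $r(\eta_j)=-cd_j$.

For any portfolio $\mathbf b$, let $v_0(\mathbf b)$ be its mean of $\alpha$. For $\tau\ge1$, let $v_\tau(\mathbf b)$ be its mean of $\alpha'\mathbf 1\{i=\tau\}$. These functions are linear in $\mathbf b$ and bounded by $1/2$. Since $\lambda_0=h$,
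$$W(\mathbf b)=-\frac{h^2}{6}\sum_{\tau=1}^k\lambda_\tau v_\tau(\mathbf b)^2+O(h^3). \tag{7}$$
All $v_\tau$ vanish at the uniform portfolio. So $W^*=O(h^3)$, and $|W^*|\le\varepsilon c$ for small $h$.

*Step 4: the gain of WAEG.* Let all $d_j=1$, and put $\bar{\mathbf b}_t=k^{-1}\sum_j\mathbf b_t(\eta_j)$. By Step 2,
$$v_j(\bar{\mathbf b}_t)=k^{-1}v_j(\mathbf b_t(\eta_j))+o(1)\quad\text{a.s. as }t\to\infty .$$
Therefore (7) gives
$$W(\bar{\mathbf b}_t)\ge k^{-2}\sum_jW(\mathbf b_t(\eta_j))-O(h^3)-o(1).$$
By (F1), $\langle W(\bar{\mathbf b})\rangle\ge-c/k-O(h^3)$.

It remains to compare $\mathbf b_t$ with $\bar{\mathbf b}_t$. The two-asset markets in Step 3 have amplitude $O(h)$. By Lemma 2(b), $(G_t(\eta_j)+ct)/\sqrt t$ is the sum of a term whose $L^2$ norm is eventually $O(h)$ and a term that tends to zero a.s. The WAA weights are bounded Lipschitz functions of these variables, and they are uniform when the variables vanish. Hence
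$$\limsup_t\ \mathbb E\sum_j|p_{t,j}-1/k|=O(h).$$
By (7), $\limsup_t\mathbb E|W(\mathbf b_t)-W(\bar{\mathbf b}_t)|=O(h^3)$. Since $\mathbb EG_n=\sum_{t\le n}\mathbb EW(\mathbf b_t)$, Fatou's lemma gives
$$\liminf_n\ \mathbb EG_n/n\ge-c/k-O(h^3).$$
As $c$ has order $h^2$, a small $h$ completes the proof. □

## 6 Conclusion

In the i.i.d. markets considered here, WAEG can outgrow all its experts exactly when there are at least three assets. With two assets, the learning rate orders the experts. With more assets, it can decide which assets an expert keeps, and WAEG then gains by rebalancing among experts that hold different assets.

Our positive results are existence theorems. The markets contain nearly redundant assets, and the experts may take very long to separate. Boosting also requires a tie for the best growth rate, since otherwise the argument of Theorem 1 shows that WAEG follows the single best expert. We do not know whether the factor $k$ in Theorem 3 is optimal, or whether Theorem 1 holds without the bounds on price moves and learning rates.
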